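\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.6cm,vmargin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Sequential Naive Learning with Intermediate States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents act in sequence. Each takes the shares of earlier actions as her prior, updates it with a private signal by Bayes' rule, and probability matches. Arieli, Babichenko, and Mueller-Frank showed that such agents learn a binary state. We ask where the shares go when there are more states and the signal distribution of one state is a mixture of the others. We find the exact law of the limit: it is the relative-entropy projection of a uniformly random belief onto the set of beliefs that reproduce the true signal distribution. Information structures may differ across agents. It follows that learning holds if and only if the signal distributions are convexly independent, which corrects the claimed extension of the binary theorem to $n$ states. When learning holds, the share of mistakes decays like $1/(\gamma\log t)$, where $\gamma$ is a chi-square distance to a convex hull. With three or more states, no decision rule learns in every identified environment. However, showing each agent only a sample of $k\geq2$ earlier actions restores learning, at polynomial speed.
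\end{abstract}

\section{Introduction}\label{sec:intro}
Market shares usually cover more than two options, and one option is often a compromise between others. A farmer chooses a low, medium, or high dose of fertilizer. A buyer chooses a basic, standard, or premium model. When the compromise is the right choice, private experiences tend to be mixed, with some pointing up and some pointing down. An observer of many experiences would recognize this pattern. It is less clear that a society will recognize it when each member sees one experience and a table of market shares.

Arieli, Babichenko, and Mueller-Frank \cite{ABM}, henceforth ABM, propose a simple model of how such a table is used. An agent treats the shares of earlier actions as her prior (\emph{DeGroot prior formation}), applies Bayes' rule to her signal, and chooses each action with the posterior probability that it is correct (\emph{probability matching}). With two states, they prove that this heuristic learns the state in every informative environment, and that no other decision rule does so. They also state that the result extends to $n$ states.

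Our question is the following: \emph{what does this society converge to when the true state lies between other states?} By ``between'' we mean that its signal distribution is a mixture of theirs. The states remain statistically distinguishable from one another.

Consider three states and a binary signal that is high with probability $\frac12-\epsilon$, $\frac12$, or $\frac12+\epsilon$. We show that in the middle state the share of correct actions converges to a random variable distributed as
\begin{equation}\label{eq:example}
\frac{W_2}{W_2+2\sqrt{W_1W_3}},
\end{equation}
where $W_1,W_2,W_3$ are independent standard exponential variables. Thus a positive fraction of society errs forever, almost surely. The correct action ends up with a majority with probability exactly $\frac13$. The precision $\epsilon$ of the signal plays no role at all.

Our main result, Theorem \ref{th:law}, gives the general formula. Society behaves as if it drew a belief uniformly from the simplex and then revised it as little as possible, in relative entropy, so as to account for the true distribution of signals. The signal spaces are arbitrary, and information structures may differ across agents. As a consequence, a state is learned if and only if its signal distribution is not a mixture of the others. The $n$-state claim of ABM is therefore incorrect. For $n\geq3$ it fails in \emph{every} environment with identically distributed binary signals. Their two-state theorems are not affected.

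Theorem \ref{th:speed} shows that the same geometry governs the speed of learning. If the chi-square distance from the true signal distribution to the convex hull of the others is $\gamma>0$, then under a moment condition the share of mistakes is asymptotic to $1/(\gamma\log t)$.

We then ask which part of the heuristic is responsible for the failure. Theorem \ref{th:imp} shows that changing the decision rule does not help: for $n\geq3$, every decision rule fails in some environment with distinguishable states. Theorem \ref{th:sample} shows that giving agents \emph{less} information does help. If each agent applies the same heuristic to a random sample of $k\geq2$ earlier actions, then society learns for any number of states, and mistakes vanish polynomially fast.

Section \ref{sec:lit} reviews related work and Section \ref{sec:model} sets up the model. Section \ref{sec:pm} analyzes probability matching and Section \ref{sec:rules} treats general decision rules. Section \ref{sec:ext} contains the sampling result, and Section \ref{sec:conc} concludes. The proofs are in Section \ref{sec:proofs}.

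\section{Related Literature}\label{sec:lit}
The closest paper is ABM \cite{ABM}, from which we take the model; see also \cite{ABM2} for a version on networks. Their analysis uses the two-color urns of Hill, Lane, and Sudderth \cite{HLS}. The first step in each part of the proof of Theorem \ref{th:imp} adapts their idea of testing a decision rule against nearly uninformative signals.

For Bayesian agents and many states, Kartik, Lee, Liu, and Rappoport \cite{KLLR} tie learning to \emph{excludability}, which requires signals that make certain sets of states arbitrarily unlikely; see also Chen \cite{Chen}. Our condition is compatible with bounded signals. It is the convex independence familiar from Cr\'emer and McLean \cite{CM}. Concerning samples, Ellison and Fudenberg \cite{EF} find in a different model that limited communication can be better than extensive communication, and Banerjee and Fudenberg \cite{BF} show the power of samples of size two for rational agents.

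In statistics, drawing the label of each new observation from the current posterior is known as learning with a \emph{probabilistic teacher}; see Agrawala \cite{Agrawala} and Silverman \cite{Silverman}. The ABM process is a procedure of this kind for estimating mixture weights. This explains why intermediate states are a problem: the state can be identified while the mixture weights are not. Theorem \ref{th:law} determines which weights are then selected.

Urns with a continuum of possible limits also arise on graphs and hypergraphs \cite{BBCL,CL,Lima,ABL}. There all edges are updated simultaneously, and the law of the limit is left open in \cite{CL,Lima}. We do not address that model. In the related WARM processes \cite{HHKR}, a random subset of colors competes at each step. Their linear case corresponds to signals that only rule out states. The recent preprint \cite{WARM2} includes limit theorems and exact identities for finite linear WARMs, and we claim no priority for Theorem \ref{th:law} in that special case. Our setting allows arbitrary likelihoods that vary from agent to agent.

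We borrow two tools. The first is the embedding of urns in branching processes, due to Athreya and Karlin \cite{AK}. The second is the fact that exponential reweighting along linear constraints preserves the entropy projection onto them. This goes back to Csisz\'ar \cite{Csiszar} and underlies the implicit bias of mirror descent \cite{GLSS}.

\section{The Model}\label{sec:model}
The states and the actions are both labeled $1,\ldots,n$, and action $j$ is correct in state $j$. Let $\Delta$ be the simplex of probability vectors on these labels, with vertices $e_1,\ldots,e_n$. The realized state is $\omega$, and $\p_\omega$ denotes probability conditional on it.

As in ABM, the history starts with one copy of each action. We index agents by the number of actions they observe. Thus agent $t=n,n+1,\ldots$ sees a vector of counts $N^t$ with sum $t$, and then takes an action $a_t$. The vector of shares is $x^t=N^t/t$.

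\subsubsection*{The Information Structure}
An information structure is a tuple $F=(F_1,\ldots,F_n)$ of signal distributions, with densities $f_j$ relative to a common measure. For $x\in\Delta$ write $F_x=\sum_jx_jF_j$ and $f_x=\sum_jx_jf_j$. We call $F$ \emph{identified} if the $F_j$ are distinct. It has \emph{common support} if they are mutually absolutely continuous. The norm $\|\cdot\|$ is always the $L^1$ norm, and
\[
\chi^2(P\|Q)=\int\Big(\frac{dP}{dQ}-1\Big)^2dQ,\qquad \KL(z\|x)=\sum_jz_j\log\frac{z_j}{x_j}.
\]
Agent $t$ draws her signal from $F^t_\omega$, independently of the other agents given the state. She needs to know only her own structure $F^t$. In the \emph{i.i.d.\ case}, $F^t=F$ for all $t$.

\subsubsection*{Belief Updating and Decision Rule}
An agent with structure $F$ who sees shares $x$ and signal $s$ forms the posterior
\[
p_j(x,s)=\frac{x_jf_j(s)}{f_x(s)}.
\]
A \emph{decision rule} is a Borel map $\sigma:\Delta\to\Delta$ from posteriors to mixed actions. Probability matching is the identity map.

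\begin{definition}
\emph{Asymptotic learning} holds in state $\omega$ if $\p_\omega(a_t=\omega)\to1$. A heuristic satisfies \emph{adequate learning} if this holds in every state, for every identified i.i.d.\ structure with common support.
\end{definition}

\section{Learning Dynamics under Probability Matching}\label{sec:pm}
\subsection{The Law of the Limit}
Fix the state $\omega$ and let
\[
d_t(x)=\|F^t_x-F^t_\omega\|,\qquad M=\{x\in\Delta:d_t(x)=0\text{ for all }t\},\qquad \Lambda=\{\lambda\in M:\lambda_\omega=0\}.
\]
The set $M$ consists of the beliefs that predict every agent's signal distribution correctly. It is convex and compact, and it contains $e_\omega$. The set $\Lambda$ consists of the mixtures of wrong states that imitate the true state.

\begin{definition}
The sequence $(F^t)$ is \emph{persistent} in state $\omega$ if $\liminf_{T\to\infty}\frac1T\sum_{t=n}^Td_t(x)>0$ for every $x\notin M$.
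\end{definition}

In words, a belief that is refuted by some agent's signal distribution is refuted by a positive fraction of them. Every constant or periodic sequence is persistent. For $n=2$, so is every sequence that is uniformly informative in the sense of ABM.

\begin{theorem}\label{th:law}
Suppose that agents probability match and that $(F^t)$ is persistent in state $\omega$. Conditional on $\omega$, the process can be constructed together with independent standard exponential variables $W_1,\ldots,W_n$ so that, almost surely,
\begin{equation}\label{eq:proj}
x^t\longrightarrow X=\mathop{\arg\min}_{z\in M}\KL(z\|D),\qquad\text{where } D=\frac{(W_1,\ldots,W_n)}{W_1+\cdots+W_n}
\end{equation}
is uniformly distributed on $\Delta$. The limiting share of correct actions is
\begin{equation}\label{eq:share}
X_\omega=\frac{W_\omega}{W_\omega+R},\qquad R=\max_{\lambda\in\Lambda}\prod_{j:\lambda_j>0}\Big(\frac{W_j}{\lambda_j}\Big)^{\lambda_j},
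\end{equation}
with $R=0$ if $\Lambda$ is empty. Moreover, $\p_\omega(a_t=\omega)\to\E X_\omega$.
\end{theorem}

If signals are uninformative, then $M=\Delta$ and we recover the uniform limit of P\'olya's urn. If $n=2$ and signals are informative, then $M=\{e_\omega\}$ and we recover the learning results of ABM. In the example of the introduction $\Lambda=\{(\frac12,0,\frac12)\}$, which gives \eqref{eq:example}. In general, the long-run outcome depends on the signal distributions only through the linear relations among them.

\begin{corollary}\label{cor:main}
Consider probability matching in the i.i.d.\ case.
\begin{enumerate}
\item[(a)] Asymptotic learning holds in state $\omega$ if and only if $F_\omega$ is not in the convex hull of $\{F_j:j\neq\omega\}$. When it fails, $X_\omega$ has a density that is positive throughout $(0,1)$.
\item[(b)] Garbling the signals weakly lowers $X_\omega$ in the sense of first-order stochastic dominance.
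\item[(c)] Suppose that the signal is binary and is high with probabilities $\pi_1<\cdots<\pi_n$. Then only states $1$ and $n$ are learned, and
\[
\lim_{t\to\infty}\p_\omega(a_t=\omega)\leq\frac1\omega+\frac1{n+1-\omega}.
\]
\end{enumerate}
\end{corollary}

By part (c), with binary signals and equally likely states, a late agent is correct with limiting probability at most $2(1+\log n)/n$. Blind guessing achieves $1/n$.

ABM argue for their $n$-state claim by merging all wrong actions into one color and applying the binary theorem. The difficulty is that the merged alternative has signal distribution $F_\lambda$, where $\lambda$ is the current composition of the wrong actions. This distribution is endogenous. Theorem \ref{th:law} shows that it converges to $F_\omega$ whenever this is possible, so that the binary experiment becomes uninformative.

Theorem \ref{th:law} also shows that diversity can help. Binary signals with $\pi=(\frac14,\frac12,\frac34)$ do not allow the middle state to be learned, and neither do those with $\pi=(\frac14,\frac13,\frac34)$. A society that alternates between the two does learn it, because no single mixture imitates the middle state for both.

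\subsubsection*{Proof Outline of Theorem \ref{th:law}}
We represent the count of each action as an independent Yule process that runs on its own clock. The count of action $j$ is then approximately $W_je^{\tau_j}$, where $\tau_j$ is the clock reading. The clocks depend on the history in a complicated way. However, by Bayes' rule the speed of clock $j$ is a linear function of $F^t_j$, with the same function for every $j$. Hence each linear relation among the signal distributions holds exactly among the clocks, along every path. This keeps the projection onto $M$ constant in time. A separate argument shows that the shares approach $M$, so they converge to that projection.

\subsection{The Speed of Learning}
In the i.i.d.\ case, let
\[
\gamma=\min\{\chi^2(F_\lambda\|F_\omega):\lambda\in\Delta,\ \lambda_\omega=0\}.
\]
Corollary \ref{cor:main} says that state $\omega$ is learned exactly when $\gamma>0$.

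\begin{theorem}\label{th:speed}
Consider probability matching in the i.i.d.\ case. Suppose that $F$ has common support, that $\chi^2(F_j\|F_\omega)<\infty$ for all $j$, and that $\gamma>0$. Then, $\p_\omega$-almost surely,
\[
(1-x^t_\omega)\log t\longrightarrow\frac1\gamma.
\]
\end{theorem}

Asymptotically, halving the share of mistakes requires squaring the population. The constant is set by the most deceptive \emph{mixture} of wrong states, which can be far more deceptive than any single one. For unit-variance normal signals with means $-\epsilon,0,\epsilon$, the middle state has $\gamma=\cosh(\epsilon^2)-1\approx\epsilon^4/2$. Its distance to either neighbor is $e^{\epsilon^2}-1\approx\epsilon^2$.

\subsubsection*{Proof Outline of Theorem \ref{th:speed}}
When mistakes are rare and have composition $\lambda$, the reciprocal of their share grows at rate $\chi^2(F_\lambda\|F_\omega)$ in logarithmic time. Meanwhile the wrong actions compete with one another. On a still slower time scale, this competition drives $\chi^2(F_\lambda\|F_\omega)$ down to its minimum.

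\section{Learning under Other Decision Rules}\label{sec:rules}
One might hope to repair the heuristic with a decision rule that favors compromises. The next result rules this out. Its first part places no restriction on the rule and, like the $n$-state formulation in ABM, asks only that the signal distributions be distinct. Its second part keeps the common-support requirement of adequate learning.

\begin{theorem}\label{th:imp}
Let $n\geq3$ and let priors be formed by the DeGroot rule.
\begin{enumerate}
\item[(a)] For every decision rule $\sigma$ there is an identified i.i.d.\ structure in which asymptotic learning fails in some state.
\item[(b)] If $\sigma$ is continuous and $\sigma_j(p)=0$ whenever $p_j=0$, then this structure can be chosen with finitely many signals and common support. Hence no such rule satisfies adequate learning.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof Outline of Theorem \ref{th:imp}}
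A successful rule must choose between two actions in proportion to their posterior probabilities when all other states have been excluded. For part (a) we construct an intermediate state for which only such posteriors occur. For part (b), suppose that the rule plays some action $\omega$ too rarely at some belief $z$. We design a structure in which the shares are attracted to the line through $z$ and $e_\omega$, with no force acting along the line. An occasional uninformative signal then exposes the bias of the rule and creates a barrier at $z$. The barrier survives small perturbations of the structure. Thus probability matching is the only candidate, and it fails by Corollary \ref{cor:main}.

\section{Extensions}\label{sec:ext}
\subsubsection*{Sampled Shares}
Under the \emph{$k$-sample heuristic}, each agent draws $k$ earlier actions uniformly with replacement and uses the shares in her sample as her prior. She then applies Bayes' rule and probability matches, as before.

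\begin{theorem}\label{th:sample}
Let $k\geq2$. Suppose that every $F^t$ has common support and that $\|F^t_i-F^t_j\|\geq\delta>0$ for all $t$ and all $i\neq j$. Then the $k$-sample heuristic achieves asymptotic learning in every state, and almost surely
\[
1-x^t_\omega\leq t^{-c+o(1)},\qquad c=\frac{(k-1)\delta^2}{k^2}.
\]
In particular, it satisfies adequate learning for every $n$. In the i.i.d.\ case, for each $j\neq\omega$, almost surely
\[
N^t_j=t^{\beta_j+o(1)},\qquad\beta_j=\int\frac{kf_j}{f_j+(k-1)f_\omega}\,dF_\omega<1.
\]
\end{theorem}

The reason is that a finite sample sometimes contains the correct action and only one rival. A single wrong state cannot imitate the truth, so these samples strictly favor the correct action, and no sample works against it on average. When mistakes are rare, almost every sampled mistake is of this kind, which produces the polynomial rate. For learning alone, it suffices that each agent independently uses a sample with some fixed positive probability and otherwise uses the full shares.

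\subsubsection*{Other Initial Histories}
If the process starts from positive integer counts $\alpha_1,\ldots,\alpha_n$, then Theorem \ref{th:law} holds with independent $W_j\sim\mathrm{Gamma}(\alpha_j,1)$, so that $D$ is Dirichlet with parameter $\alpha$. The only change in the proof is that the $j$th Yule process starts from $\alpha_j$. In the i.i.d.\ case this gives the exact forecast of long-run shares after any history.

\section{Concluding Remarks}\label{sec:conc}
A society that uses market shares as a prior and probability matches ends up fitting a mixture to the distribution of signals. With two states, the only mixture that fits is the truth. With more states there may be many, and Theorem \ref{th:law} describes how early chance events select among them. The normative case for the heuristic survives, provided that it is applied to a finite sample of earlier actions.

We leave two questions open. Theorem \ref{th:imp} does not exclude adequate learning by a rule that is discontinuous or that plays actions of posterior probability zero, since the counterexamples in part (a) lack common support. We have also kept one action per state. With fewer actions than states, shares no longer define a prior, and a different prior formation rule is needed.

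\section{Proofs}\label{sec:proofs}
Conditional on the state, each heuristic above defines an \emph{urn process}: given the history, $a_t$ has distribution $\phi^t(x^t)$, where $\phi^t$ maps the interior of $\Delta$ to $\Delta$. Asymptotic learning implies that $x^t_\omega\to1$ in probability. It therefore fails whenever $\limsup_tx^t_\omega<1$ with positive probability.

Under probability matching, $\phi^t_j(x)=x_jr^t_j(x)$, where
\[
r^t_j(x)=\int\frac{f^t_j}{f^t_x}\,dF^t_\omega.
\]

\begin{lemma}\label{lem:basic}
Under probability matching, the following hold for interior $x$.
\begin{enumerate}
\item[(a)] $r^t_\omega(x)\geq1+d_t(x)^2$. This requires only $x_\omega>0$.
\item[(b)] $\|\phi^t(x)-x\|\leq d_t(x)$.
\item[(c)] $\sum_jz_jr^t_j(x)=r^t_\omega(x)$ for every $z\in M$.
\end{enumerate}
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:basic}}]
We omit $t$. We have $r_\omega(x)-1=\chi^2(F_\omega\|F_x)$, which is at least $d(x)^2$ by Cauchy--Schwarz. Next, $\phi(x)=\int p(x,s)\,dF_\omega$ and $x=\int p(x,s)\,dF_x$, which gives (b). Finally, the sum in (c) equals $\int(f_z/f_x)\,dF_\omega$, and $f_z=f_\omega$ almost everywhere.
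\end{proof}

A \emph{Yule process} $Y$ jumps from $m$ to $m+1$ at rate $m$. We use the classical fact that if $Y(0)=\alpha$, then $e^{-\tau}Y(\tau)$ converges almost surely to a $\mathrm{Gamma}(\alpha,1)$ variable \cite[Chapter III]{AN}.

\begin{lemma}\label{lem:embed}
Every urn process can be constructed together with independent standard exponential variables $W_1,\ldots,W_n$ and a Yule process $(t(u))_{u\geq0}$ with $t(0)=n$ so that the following holds. Write $N(u)=N^{t(u)}$ and $x(u)=x^{t(u)}$, and let
\[
\tau_j(u)=\int_0^u\frac{\phi_j^{t(v)}(x(v))}{x_j(v)}\,dv,\qquad V_j(u)=W_je^{\tau_j(u)},\qquad\tilde x_j(u)=\frac{V_j(u)}{\sum_iV_i(u)}.
\]
Then, almost surely:
\begin{enumerate}
\item[(a)] $e^{-u}t(u)$ has a positive finite limit;
\item[(b)] $N_j(u)/V_j(u)$ is bounded and bounded away from zero, and it tends to $1$ if $\tau_j(u)\to\infty$;
\item[(c)] $\|\tilde x(u)-x(u)\|\to0$.
\end{enumerate}
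\end{lemma}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:embed}}]
Take independent Yule processes $Y_j$ started from $1$, and let $W_j=\lim e^{-\tau}Y_j(\tau)$. When their current values have sum $t$ and shares $x$, run each $Y_j$ at speed $\phi^t_j(x)/x_j$ until one of them jumps. Then update the speeds and repeat. By the memoryless property, coordinate $j$ jumps at rate $tx_j\cdot\phi^t_j(x)/x_j=t\phi^t_j(x)$. Hence the sequence of jumps is the urn process. The total jump rate is $t$, so the sum $t(u)$ is a Yule process, which gives (a).

By construction, $N_j(u)=Y_j(\tau_j(u))$. The function $e^{-\tau}Y_j(\tau)/W_j$ tends to $1$, and is bounded and bounded away from zero on bounded intervals. This gives (b). For each $j$, either $\tau_j\to\infty$ or both $N_j$ and $V_j$ stay bounded. In both cases $V_j(u)-N_j(u)=o(t(u))$, which gives (c).
\end{proof}

The variables $W_j$ depend on the whole future of the process. This causes no difficulty, since we use Lemma \ref{lem:embed} only path by path.

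\begin{proof}[\textbf{Proof of Theorem \ref{th:law}}]
We first show that, almost surely, every limit point of $(x^t)$ lies in $M$. Let $g(m)=\sum_{i=1}^{m-1}1/i$. Given the history, the expected increment of $g(N^t_\omega)$ is $\phi^t_\omega(x^t)/N^t_\omega=r^t_\omega(x^t)/t$. By Lemma \ref{lem:basic}(a), the nonnegative quantity $g(t)-g(N^t_\omega)$ therefore has conditional expected increment at most $-d_t(x^t)^2/t$. Summing gives
\[
\E\sum_{t\geq n}\frac{d_t(x^t)^2}{t}\leq g(n).
\]
The series is thus finite almost surely. By Cauchy--Schwarz, for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:window}
\sum_{\epsilon T\leq t\leq T}\frac{d_t(x^t)}{t}\longrightarrow0\qquad\text{as }T\to\infty.
\end{equation}
Now write
\[
x^{t+1}-x^t=\frac{\phi^t(x^t)-x^t}{t+1}+\frac{e_{a_t}-\phi^t(x^t)}{t+1}.
\]
The last terms are the increments of an $L^2$-bounded martingale, so their series converges almost surely. Together with Lemma \ref{lem:basic}(b) and \eqref{eq:window}, this gives $\max_{\epsilon T\leq t\leq T}\|x^t-x^T\|\to0$.

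Suppose that $x^T\to z$ along a subsequence. Each $d_t$ is $1$-Lipschitz and bounded by $2$, so
\[
\frac1T\sum_{t=n}^Td_t(z)\leq2\epsilon+\sum_{\epsilon T\leq t\leq T}\frac{d_t(x^t)}t+\max_{\epsilon T\leq t\leq T}\|x^t-z\|.
\]
The right side tends to $2\epsilon$ along the subsequence. As $\epsilon$ is arbitrary, persistence implies $z\in M$.

We next identify the limit, using the construction of Lemma \ref{lem:embed}. Integrating Lemma \ref{lem:basic}(c) gives $\sum_jz_j\tau_j(u)=\tau_\omega(u)$ for all $z\in M$ and all $u$. Hence, for $z\in M$,
\[
\KL(z\|\tilde x(u))=\KL(z\|D)-\tau_\omega(u)+\log\sum_jD_je^{\tau_j(u)}.
\]
The last two terms do not depend on $z$. So the minimizer $X$ in \eqref{eq:proj}, which is unique by strict convexity, also minimizes $\KL(\cdot\|\tilde x(u))$ over $M$ for every $u$.

Let $z$ be a limit point of $(x^t)$. By Lemma \ref{lem:embed}(c), $\tilde x(u_m)\to z$ for some $u_m\to\infty$. Since $z\in M$,
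\[
0\leq\KL(X\|\tilde x(u_m))\leq\KL(z\|\tilde x(u_m))\longrightarrow0.
\]
Pinsker's inequality gives $\tilde x(u_m)\to X$, so $z=X$. This proves \eqref{eq:proj}.

If $\Lambda$ is empty, then $M=\{e_\omega\}$ and \eqref{eq:share} is immediate. Otherwise $M$ consists of the points $z=(1-y)e_\omega+y\lambda$ with $y\in[0,1]$ and $\lambda\in\Lambda$. Let $R(\lambda)$ be the product in \eqref{eq:share}. Up to an additive term that does not depend on $z$, $\KL(z\|D)$ equals
\[
(1-y)\log\frac{1-y}{W_\omega}+y\log\frac{y}{R(\lambda)}.
\]
The minimum over $y$ is $-\log(W_\omega+R(\lambda))$, attained at $1-y=W_\omega/(W_\omega+R(\lambda))$. Minimizing over $\lambda$ gives \eqref{eq:share}.

Finally, $\|\phi^t(x^t)-x^t\|\leq d_t(x^t)\leq\|x^t-X\|\to0$. Bounded convergence gives $\p_\omega(a_t=\omega)\to\E X_\omega$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:main}}]
The set $\Lambda$ is nonempty exactly when $F_\omega$ is in the convex hull of the other distributions. In that case $R$ is positive, finite, and independent of $W_\omega$, and (a) follows from \eqref{eq:share}. A garbling is a linear map on distributions, so it can only enlarge $\Lambda$ and increase $R$. This gives (b).

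The first assertion of (c) follows from (a), and the bound is trivial for $\omega\in\{1,n\}$. For $1<\omega<n$, let $A=\sum_{j<\omega}W_j$ and $B=\sum_{j>\omega}W_j$. Put $\lambda_j=\theta W_j/A$ for $j<\omega$ and $\lambda_j=(1-\theta)W_j/B$ for $j>\omega$. For some $\theta\in(0,1)$ we have $\sum_{j\neq\omega}\lambda_j\pi_j=\pi_\omega$, so that $\lambda\in\Lambda$. Thus
\[
R\geq(A/\theta)^\theta\,(B/(1-\theta))^{1-\theta}\geq\min(A,B),\qquad\text{and so}\qquad X_\omega\leq\frac{W_\omega}{W_\omega+A}+\frac{W_\omega}{W_\omega+B}.
\]
By symmetry, the two fractions have expectations $1/\omega$ and $1/(n+1-\omega)$.
\end{proof}

For the example in the introduction, substituting $W_1=a^2$ and $W_3=b^2$ gives
\[
\p(X_2>\tfrac12)=\E e^{-2\sqrt{W_1W_3}}=4\int_0^\infty\!\!\int_0^\infty ab\,e^{-(a+b)^2}da\,db=\frac23\int_0^\infty s^3e^{-s^2}ds=\frac13.
\]

\begin{proof}[\textbf{Proof of Theorem \ref{th:speed}}]
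In this proof $i$ and $j$ range over the wrong states, and $\lambda$ is a probability vector on them. Let $\xi_j=f_j/f_\omega-1$ and $\xi_\lambda=\sum_j\lambda_j\xi_j$. Under $F_\omega$ the $\xi_j$ have mean zero and a finite covariance matrix $\Sigma$. Put $q(\lambda)=\lambda\cdot\Sigma\lambda=\chi^2(F_\lambda\|F_\omega)$. For $x=(1-y)e_\omega+y\lambda$,
\begin{equation}\label{eq:expand}
r_j(x)-r_\omega(x)=\int\frac{\xi_j}{1+y\xi_\lambda}\,dF_\omega=-y\int\frac{\xi_j\xi_\lambda}{1+y\xi_\lambda}\,dF_\omega=-y\big((\Sigma\lambda)_j+o(1)\big)
\end{equation}
as $y\to0$, uniformly in $\lambda$. Indeed, let $\xi_*=\max_i|\xi_i|$. For $y\leq\frac12$ the second integrand differs from $\xi_j\xi_\lambda$ by at most $\xi_*^2\min(1,2y\xi_*)$, and dominated convergence applies.

By Theorem \ref{th:law}, $x(u)\to e_\omega$. Since $r_\omega\geq1$, \eqref{eq:expand} shows that all $n$ clocks tend to infinity. By Lemma \ref{lem:embed}(b), each count is then asymptotic to the corresponding coordinate of $V(u)$. Define
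\[
Z(u)=\sum_j\frac{V_j(u)}{V_\omega(u)},\qquad\lambda_j(u)=\frac{V_j(u)}{Z(u)V_\omega(u)}.
\]
Then $1-x_\omega(u)\sim Z(u)$, and $\lambda(u)$ differs by $o(1)$ from the actual composition of the wrong actions. These functions are continuous and piecewise smooth. By \eqref{eq:expand}, $\frac d{du}\log(V_j/V_\omega)=-Z((\Sigma\lambda)_j+o(1))$. It follows that
\begin{equation}\label{eq:ode}
\frac d{du}\frac1Z=q(\lambda)+o(1),\qquad\frac d{du}\log\lambda_j=Z\big(q(\lambda)-(\Sigma\lambda)_j+o(1)\big).
\end{equation}
Since $\log t(u)\sim u$, it remains to show that $q(\lambda(u))\to\gamma$.

The first equation in \eqref{eq:ode} gives $1/Z=O(u)$. Hence $v=\int_0^uZ$ tends to infinity, and we may use $v$ as the time variable. Let $\lambda^*$ minimize $q$. As $\Sigma$ is positive semidefinite, $\lambda^*\cdot\Sigma\lambda\leq\frac12(\gamma+q(\lambda))$. Therefore
\[
\frac d{dv}\sum_j\lambda_j^*\log\lambda_j\geq\frac{q(\lambda)-\gamma}2+o(1).
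\]
The sum is never positive, so $\liminf q(\lambda)=\gamma$. Also, by \eqref{eq:ode},
\[
\frac d{dv}q(\lambda)=-2\Gamma(\lambda)+o(1),\qquad\text{where }\Gamma(\lambda)=\sum_j\lambda_j\big((\Sigma\lambda)_j-q(\lambda)\big)^2.
\]
If two zeros $\lambda,\lambda'$ of $\Gamma$ have the same support, then $q(\lambda)=\lambda'\cdot\Sigma\lambda=q(\lambda')$. Thus $q$ takes only finitely many values on the zero set of $\Gamma$. Let $b>\gamma$ be any other number. By compactness, $\Gamma$ is bounded away from zero wherever $q$ is close to $b$. Hence, after some time, $q(\lambda)$ cannot cross $b$ upward. Since $\liminf q(\lambda)<b$, we obtain $\limsup q(\lambda)\leq b$. Letting $b\downarrow\gamma$ completes the proof.
\end{proof}

For Theorem \ref{th:imp} we need a standard barrier estimate. Given a time-independent urn function $\phi$, call $\nabla h(x)\cdot(\phi(x)-x)$ the \emph{drift} of $h$ at $x$.

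\begin{lemma}\label{lem:trap}
Let $U$ be relatively open in $\Delta$, let $h_1,\ldots,h_m$ be $C^2$ on a neighborhood of $U$, and let $\epsilon>0$. Suppose that $K=\{x\in U:\max_ih_i(x)\leq0\}$ is compact, and put $K_i=\{x\in K:h_i(x)\geq-\epsilon\}$. There is a $T$, which does not depend on $\phi$, with the following property. If each $h_i$ has nonpositive drift on $K_i$, and $\max_ih_i(x^t)\leq-\epsilon$ at some time $t\geq T$, then with conditional probability at least $\frac12$ the process remains in $K$ forever.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:trap}}]
The step at time $s$ has length at most $2/s$. For large $T$, a step from $K$ therefore stays within a fixed compact subset of $U$. Until the process leaves $K$, Taylor's formula gives
\[
h_i(x^{s+1})-h_i(x^s)=\frac{\nabla h_i(x^s)\cdot(\phi(x^s)-x^s)}{s+1}+\zeta_{i,s}+O(s^{-2}),
\]
where the $\zeta_{i,s}$ are martingale differences of size $O(1/s)$. The constants do not depend on $\phi$. For large $T$, Doob's inequality shows that with probability at least $\frac12$ all partial sums of the $\zeta_{i,s}$, from time $t$ until the exit, are at most $\epsilon/8$ in absolute value for every $i$.

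On this event, suppose that some $h_i$ is positive at the first exit from $K$. Consider the last earlier time at which $h_i\leq-\epsilon$. The next step raises $h_i$ by $O(1/T)$, and all further steps until the exit have nonpositive drift. The total rise is thus at most $\epsilon/4+O(1/T)<\epsilon$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:imp}(a)}]
Suppose that $\sigma$ learns every state in every identified structure. Fix $i\neq j$ and write $p^v=ve_i+(1-v)e_j$. We claim that
\begin{equation}\label{eq:edge}
(1-v)\,\sigma_i(p^v)=v\,\sigma_j(p^v)\qquad\text{for almost every }v\in(0,1).
\end{equation}
If not, then after possibly exchanging $i$ and $j$, the left side is strictly smaller at some Lebesgue point $v$ of the map $v\mapsto\sigma(p^v)$. Let $F_i$ and $F_j$ have densities proportional to $e^{s/2}$ and $e^{-s/2}$ on $[-\eta,\eta]$. Let each other state be revealed by a signal of its own.

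In state $i$ the posterior is supported on $\{i,j\}$ and has log odds $\log(N_i/N_j)+s$. Hence $\phi_i$ and $\phi_j$ depend only on $w=N_i/(N_i+N_j)$. They are continuous in $w\in(0,1)$, because in log odds they are convolutions of a bounded function with an integrable one. At $w=v$ they tend to $\sigma_i(p^v)$ and $\sigma_j(p^v)$ as $\eta\to0$. We can therefore fix $\eta>0$ and $\epsilon\in(0,v)$ such that $(1-w)\phi_i<w\phi_j$ for all $w\in[v-\epsilon,v]$.

Observed at the times when it changes, $(N_i,N_j)$ is a two-color urn that adds color $i$ with probability $\phi_i/(\phi_i+\phi_j)$. (If the denominator ever vanishes, the pair stays constant from then on, which does not affect the conclusion.) In this urn, $h=w-v$ has negative drift on $[v-\epsilon,v]$. Let $T$ be given by Lemma \ref{lem:trap}. Since state $j$ is learned, some finite history with $N_i+N_j\geq T$ and $w\leq v-\epsilon$ has positive probability in state $j$. It also has positive probability in state $i$, as $F_i$ and $F_j$ are equivalent. By Lemma \ref{lem:trap}, with positive probability $x_i\leq w\leq v$ forever after. This contradicts learning in state $i$ and proves \eqref{eq:edge}.

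Now let each state $j\neq2$ emit signal $j$. Let state $2$ emit signal $1$ with probability $\theta$ and signal $3$ otherwise. This structure is identified for $\theta\in(0,1)$. After signal $1$ the posterior odds of states $1$ and $2$ are $N_1:\theta N_2$. After signal $3$ the posterior odds of states $3$ and $2$ are $N_3:(1-\theta)N_2$. There are countably many count vectors, so we can choose $\theta$ such that all these posteriors satisfy the equality in \eqref{eq:edge}.

Then $\sigma_2/N_2=\theta\sigma_1/N_1$ after signal $1$, and $\sigma_2/N_2=(1-\theta)\sigma_3/N_3$ after signal $3$. So in state $2$, after every history,
\[
\frac{\phi_2}{x_2}\leq\theta\frac{\phi_1}{x_1}+(1-\theta)\frac{\phi_3}{x_3}.
\]
The clocks of Lemma \ref{lem:embed} thus satisfy $\tau_2\leq\max(\tau_1,\tau_3)$. By part (b) of that lemma, $N_2/\max(N_1,N_3)$ is almost surely bounded. Hence state $2$ is not learned, a contradiction.
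\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:imp}(b)}]
Suppose that $\sigma$ learns every state in every identified structure with finitely many signals and common support. We show that $\sigma$ is the identity. This contradicts Corollary \ref{cor:main}(c), applied with $0<\pi_1<\cdots<\pi_n<1$.

We use the following perturbation twice. Given a structure $F$ on a finite set of at least two signals, let $F^\eta=(1-\eta)F+\eta G$, where $G$ is identified and every $G_j$ has full support. For all small $\eta>0$, $F^\eta$ is identified and has common support. Since $\sigma$ is uniformly continuous, the urn function of $F^\eta$ in state $\omega$ converges to that of $F$ as $\eta\to0$. The convergence is uniform on any set of $x$ where $f_x(s)$ is bounded away from zero for every $s$ in the support of $F_\omega$.

\emph{Step 1: $\sigma$ is the identity on the edges of $\Delta$.} By assumption, $\sigma$ fixes the vertices and maps each edge to itself. If the claim fails, then $\sigma_i(p^v)<v$ for some $i\neq j$ and $v\in(0,1)$, with $p^v$ as above. Let states $i$ and $j$ emit one signal, and let all other states emit a second signal. In state $i$ we then have $\phi(x)=\sigma(p^w)$ with $w=x_i/(x_i+x_j)$. Apply Lemma \ref{lem:trap} with $U=\Delta$, a small $\epsilon\in(0,v)$, and
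\[
h_1=1-x_i-x_j-2\epsilon,\qquad h_2=x_i-v.
\]
On $K_1$ the drift of $h_1$ is $-(1-x_i-x_j)\leq-\epsilon$. The set $K_2$ lies within $O(\epsilon)$ of $p^v$, so the drift $\phi_i-x_i$ of $h_2$ is negative there. These strict inequalities hold on compact sets, and they persist under $F^\eta$ for small $\eta$.

Both $h_1$ and $h_2$ are below $-\epsilon$ in a neighborhood of $e_j$. Since state $j$ is learned under $F^\eta$, the process visits this neighborhood after time $T$ with positive probability in state $j$. By common support, the same holds in state $i$. Lemma \ref{lem:trap} now contradicts learning in state $i$.

\emph{Step 2: $\sigma$ is the identity everywhere.} If not, continuity gives an interior belief $z$ and a state $\omega$ with $\sigma_\omega(z)<z_\omega$. Put $\lambda_j=z_j/(1-z_\omega)$ for $j\neq\omega$. Define $F$ as follows. With probability $\delta$ the signal is $0$, whatever the state. Otherwise, a state $j\neq\omega$ emits signal $j$, and state $\omega$ emits each signal $j\neq\omega$ with probability $\lambda_j$.

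On $U=\{x\in\Delta:x_j>0\text{ for all }j\neq\omega\}$, set
\[
m_j=x_j+\lambda_jx_\omega,\qquad\rho_j=\frac{\lambda_j}{m_j}\quad(j\neq\omega),\qquad\rho_\omega=\sum_{j\neq\omega}\lambda_j\rho_j.
\]
Every nonzero signal leads to a posterior on an edge. By Step 1, the urn function in state $\omega$ is therefore $\phi=\delta\sigma+(1-\delta)\psi$, where $\psi_j(x)=x_j\rho_j$ for all $j$. Consider
\[
H(x)=\sum_{j\neq\omega}\lambda_j\log\frac{\lambda_j}{m_j},\qquad Q(x)=x_\omega\prod_{j\neq\omega}x_j^{-\lambda_j}.
\]
The $m_j$ sum to one. So $H\geq0$, with equality exactly on the line where $x_j=\lambda_j(1-x_\omega)$ for all $j\neq\omega$. This line contains $z$, and along it $Q$ is strictly increasing in $x_\omega$. Since $\partial_jH=-\rho_j$ for all $j$ and $\sum_jx_j\rho_j=1$, we obtain
\begin{align}
\nabla H\cdot(\psi-x)&=-\sum_jx_j(\rho_j-1)^2<0\quad\text{whenever }H>0,\label{eq:H}\\
\nabla Q\cdot(\psi-x)&=Q\Big(\rho_\omega-\sum_{j\neq\omega}\lambda_j\rho_j\Big)=0,\label{eq:Q}\\
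\nabla Q(z)\cdot(\sigma(z)-z)&=Q(z)\Big(\frac{\sigma_\omega(z)}{z_\omega}-\frac{1-\sigma_\omega(z)}{1-z_\omega}\Big)<0.\label{eq:Qz}
\end{align}

Let $h_1=H-2\epsilon$ and $h_2=Q-Q(z)$. The set $K$ of Lemma \ref{lem:trap} is compact. Indeed, if $x_j\to0$ within $K$ for some $j\neq\omega$, then the bound on $Q$ forces $x_\omega\to0$. This gives $m_j\to0$ and $H\to\infty$, which is impossible.

As $\epsilon\downarrow0$, the compact sets $K_2$ decrease to $\{z\}$. By \eqref{eq:Q} and \eqref{eq:Qz}, we can fix $\epsilon\in(0,Q(z))$ such that $h_2$ has negative drift on $K_2$ for every $\delta>0$. By \eqref{eq:H}, we can then fix $\delta\in(0,1)$ so small that $h_1$ has negative drift on $K_1$.

At the point $\sum_{j\neq\omega}\lambda_je_j$, both $h_1$ and $h_2$ are below $-\epsilon$. Choose a vector of positive counts, with sum at least $T$, whose shares are close enough to this point to satisfy the same inequalities. It is reached with positive probability under $F$, because all coordinates of $\psi$ are positive in the interior of $\Delta$. For small $\eta$, this positive probability and both drift inequalities persist under $F^\eta$. By Lemma \ref{lem:trap}, the process eventually stays in $K$ with positive probability. As $K$ is compact and does not contain $e_\omega$, state $\omega$ is not learned, a contradiction.
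\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:sample}}]
Let $\hat x$ be the vector of shares in the sample. Given $\hat x$, action $j$ is played with probability $\hat x_jr^t_j(\hat x)$ if $\hat x_j>0$, and is not played otherwise. The $k$ draws are exchangeable, so the urn function satisfies
\begin{equation}\label{eq:bias}
\frac{\phi^t_j(x)}{x_j}=\E\big[r^t_j(\hat x)\mid\text{the first draw is }j\big].
\end{equation}

Take $j=\omega$ first. By Lemma \ref{lem:basic}(a), $r^t_\omega(\hat x)\geq1$, and $r^t_\omega(\hat x)\geq1+\delta^2/k^2$ if exactly one draw is wrong. The latter event has conditional probability $(k-1)x_\omega^{k-2}(1-x_\omega)$. Hence, in Lemma \ref{lem:embed},
\begin{equation}\label{eq:gain}
\frac d{du}\big(\tau_\omega(u)-u\big)\geq c\,x_\omega(u)^{k-2}(1-x_\omega(u))\geq0.
\end{equation}
By parts (a) and (b) of that lemma, $x_\omega(u)/e^{\tau_\omega(u)-u}$ has a positive finite limit. Since $x_\omega\leq1$, the nondecreasing function $\tau_\omega(u)-u$ is bounded. Thus $x_\omega(u)$ converges to a positive limit, and \eqref{eq:gain} forces this limit to be $1$. As $\phi^t_\omega(x)\geq x_\omega$, asymptotic learning follows. If agents sample only with probability $\theta>0$, then by Lemma \ref{lem:basic}(a) the same argument applies with $\theta c$ in place of $c$.

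Now take $j\neq\omega$. Let $b=\frac1ke_j+\frac{k-1}ke_\omega$ and $\beta^t_j=r^t_j(b)$. From $\frac1k\beta^t_j+\frac{k-1}kr^t_\omega(b)=1$ and $r^t_\omega(b)\geq1+\delta^2/k^2$, we obtain $\beta^t_j\leq1-c$. In \eqref{eq:bias} we always have $0\leq r^t_j(\hat x)\leq1/\hat x_j\leq k$, and $\hat x=b$ with conditional probability $x_\omega^{k-1}$. Therefore
\[
\Big|\frac{\phi^t_j(x^t)}{x^t_j}-\beta^t_j\Big|\leq k\big(1-(x^t_\omega)^{k-1}\big)\longrightarrow0.
\]
So $\tau_j(u)\leq(1-c+o(1))u$ in general, and $\tau_j(u)=(\beta_j+o(1))u$ in the i.i.d.\ case. Both rates follow, since Lemma \ref{lem:embed} gives $\log N_j(u)=\tau_j(u)+O(1)$ and $\log t(u)=u+O(1)$.
\end{proof}

\end{document}
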